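\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\md}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ass}{Assumption}

\begin{document}

\title{A Short Proof of the Excess Risk Bound for\\ Hyper-Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hyper-kernel ridge regression (HKRR) fits a linear map and a kernel predictor at the
same time. Huang, Labarri\`ere, De Vito, Poggio and Rosasco showed that it learns
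multi-index models at a rate whose exponent depends on the latent dimension and not on
the ambient one. We give a short, self-contained proof of their theorem. The excess risk
is factored into an error on the sample, controlled by a quadratic form in the noise, and
a ratio of two norms, controlled by translating a Gaussian vector. No covering number of
a function space and no iterative bound on the norm of the estimator is needed. The
resulting bound holds for every sample size, and its leading term is free of the ambient
dimension.
\end{abstract}

\section{Introduction}

A regression problem with many variables can be tractable when its target is a
composition of simpler maps. The multi-index model (MIM) is the basic example: the target
depends on an input in $\R^D$ only through $d<D$ linear measurements. A natural way to
exploit this structure with kernels is to place a trainable linear map in front of the
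kernel. This idea appears in the radial basis function networks of \cite{poggio} and in
kernel dimension reduction \cite{fukumizu,chen}.

Huang et al.\ \cite{huang} call the corresponding regularized least squares method
hyper-kernel ridge regression (HKRR). Their main result, \cite[Theorem~1]{huang}, concerns
a kernel of class $C^r$ and a source condition of order $\theta$. It bounds the excess
risk from $m$ samples by a multiple of $Dd\,m^{-\theta\zeta}$, for any $\zeta<r/(d+r)$,
once $m$ exceeds a threshold independent of $D$. The proof controls the loss uniformly
over a union of balls in reproducing kernel Hilbert spaces (RKHSs). The estimate grows
with the radius of the balls, so a separate iterative argument is needed to place the
estimator in a small one.

Our contribution is a proof in which no radius has to be found. We append the regression
function to the feature map as one extra coordinate. For a fixed linear map, the error of
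a predictor is then linear in a parameter $w$, and the two suprema that we have to bound
do not change when $w$ is rescaled. Each is bounded by Markov's inequality applied to one
exponential moment. Apart from linear algebra, calculus and basic facts on RKHSs and
Gaussian variables, we use only Hoeffding's lemma and the volume bound for nets in finite
dimension.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:hkrr} defines the
estimator. Section~\ref{sec:thm} states the bound and relates the argument to earlier
work, and Section~\ref{sec:end} concludes. The complete proof is in
Appendix~\ref{app}.

\section{Background}\label{sec:pre}

\paragraph{Statistical learning.}
The data $(x_i,y_i)_{i=1}^m$ are independent draws from a distribution $\rho$ on
$X\times\R$, where $X\subset\R^D$. We write $\rho_X$ for the law of the input and
$\hat\rho_X$ for the empirical measure of $x_1,\dots,x_m$. The corresponding $L_2$ norms
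are $\|\cdot\|_\rho$ and $\|\cdot\|_m$. The risk $\CR(f)=\EE(f(x)-y)^2$ is minimized by
$f_*(x)=\EE[y\mid x]$, and
\[
\CR(f)-\CR(f_*)=\|f-f_*\|_\rho^2 .
\]
The noise vector $\xi\in\R^m$ has entries $\xi_i=y_i-f_*(x_i)$, and
$\langle\xi,h\rangle_m=\frac1m\sum_i\xi_ih(x_i)$. For a matrix, $\|\cdot\|$ denotes the
operator norm.

\paragraph{Two textbook facts.}
Hoeffding's lemma \cite{hoeffding} states that a centered random variable $U$ with values
in an interval of length $2M$ satisfies $\EE e^{aU}\le e^{a^2M^2/2}$ for all $a\in\R$.
The volume bound states that, for $0<\epsilon\le1$, the unit ball of an $n$-dimensional
normed space contains an $\epsilon$-net with at most $(3/\epsilon)^n$ points.

\section{Hyper-kernel ridge regression}\label{sec:hkrr}

Let $k$ be a continuous reproducing kernel on $\R^d$ with RKHS $\CH$, and let
$\CB=\{B\in\R^{d\times D}:\|B\|\le1\}$. For $\lambda>0$, the HKRR estimator is
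$\hat f_\lambda=\hat g\circ\hat B$, where
\begin{equation}\label{eq:hkrr}
(\hat g,\hat B)\in\argmin_{g\in\CH,\ B\in\CB}\
\frac1m\sum_{i=1}^m\bigl(g(Bx_i)-y_i\bigr)^2+\lambda\|g\|_\CH^2 .
\end{equation}
In \cite{huang} the inner minimum is taken over the RKHS of the kernel $k(Bx,Bx')$. The
two problems agree, since that space consists of the functions $f=g\circ B$ with the norm
$\min\{\|g\|_\CH:f=g\circ B\}$. For fixed $B$, the minimum in \eqref{eq:hkrr} is attained
and is a continuous function of the kernel matrix. As $\CB$ is compact, a minimizer
exists. Everything below holds for all minimizers simultaneously.

\section{Theoretical results of HKRR for learning MIMs}\label{sec:thm}

\subsection{Excess risk bound}

The hypotheses are those of \cite[Assumption~1]{huang}. We write $d$ for the latent
dimension, which is denoted there by $d_*$.

\begin{ass}\label{ass}\leavevmode
\begin{enumerate}[label=1.\arabic*]
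\item (Bounded data). $X$ is a closed subset of the unit ball of $\R^D$, and $|y|\le M$
for some $M>0$.
\item (Smoothness). $k\in C^r(\R^d\times\R^d)$, where $r\ge1$ is an integer.
\item (Source condition). There are $B_*\in\CB$, $\theta\in(0,1]$ and
$u_*\in L_2(\rho_X)$ with $f_*=L^{\theta/2}u_*$, where
$(Lf)(x)=\int k(B_*x,B_*x')f(x')\,\md\rho_X(x')$.
\end{enumerate}
\end{ass}

Put $R=\|u_*\|_\rho$. Let $\Lambda$ bound the absolute values of $k(u,v)$ and of its
partial derivatives of total order at most $r$ on the set $\|u\|,\|v\|\le2$.

\begin{thm}\label{thm}
Under Assumption~\ref{ass}, let $0<\zeta<r/(d+r)$ and $\lambda=m^{-\zeta}$. For every
$m\ge1$ and $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq:strong}
\CR(\hat f_\lambda)-\CR(f_*)\le
C\log^2(2/\delta)\Bigl((1+R^2)\,m^{-\theta\zeta}+\frac{Dd\log(2m)}{m}\Bigr),
\end{equation}
where $C$ depends only on $r,\zeta,M,\Lambda$. In particular, on the same event,
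\begin{equation}\label{eq:main}
\CR(\hat f_\lambda)-\CR(f_*)\le C_1\,Dd\,\log^2(2/\delta)\,m^{-\theta\zeta},
\end{equation}
where $C_1$ depends only on $r,\zeta,M,\Lambda,R$.
\end{thm}

\begin{rem}[The original statement]
Inequality \eqref{eq:main} is \cite[Theorem~1]{huang} with the threshold $m_\delta=1$.
That statement does not formally exclude $\zeta\le0$, but this case is trivial. Indeed,
then $\lambda\ge1$, and comparison with $g=0$ in \eqref{eq:hkrr} gives
$\|\hat g\|_\CH\le M$. So the excess risk is at most $2M^2(\Lambda+1)$, while
$m^{-\theta\zeta}\ge1$.
\end{rem}

\begin{rem}[Constants]\label{rem:const}
The condition on $\zeta$ forces $d<r/\zeta$, so a factor that depends only on $d$ and $r$
is bounded in terms of $r$ and $\zeta$. It is in this sense that $C$ and $C_1$ do not
depend on $d$. The constant in \cite{huang} likewise involves $\zeta$, the ratio $d/r$
and an entropy constant of $k$, and it is computed as if $R\le1$.
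\end{rem}

\begin{rem}[The ambient dimension]
In \eqref{eq:strong}, $D$ enters only through the parametric cost of fitting the $Dd$
entries of $B$. For large $m$, the factor $Dd$ in \eqref{eq:main} can therefore be
dropped.
\end{rem}

\subsection{Comparison with other works}

The only earlier proof of \eqref{eq:main} that we know is the one in \cite{huang}. It
combines a covering lemma for composite classes, an error decomposition and two estimation
bounds, and it rests on three imported results. These are an entropy estimate for smooth
kernels \cite[Theorem~6.26]{steinwart}, a uniform ratio inequality
\cite[Lemma~3.19]{cucker}, and the iterative bound on the norm of a regularized estimator
\cite[Lemma~8.19]{cucker}. None of the three is used here. The third is a statement about
one fixed kernel. Repeating its proof for HKRR involves the covering numbers of the whole
union, which depend on $D$, so a threshold independent of $D$ calls for a further
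argument. In our proof this independence comes from Lemma~\ref{lem:ratio}.

The individual devices have known origins. Lemma~\ref{lem:dec} is a form of the basic
inequality for penalized least squares \cite{geer}. The trace in Lemma~\ref{lem:trace} is
the effective dimension of \cite{zhang,caponnetto}. Bounding the spectrum of a smooth
kernel by finite-rank approximation goes back to Weyl \cite{weyl}; see also \cite{kuhn}.
Janz, Akhavan and Tsybakov \cite{janz} split the trace with a projection in the same way
and, using sampling inequalities, reach a sharper exponent than the one we need. In
Lemma~\ref{lem:noise}, the reduction to a quadratic form parallels the treatment of linear
classes in \cite{liang}, and the form is linearized by a Gaussian vector as in \cite{hsu}.

Dimension-free comparisons of population and empirical norms, such as
Lemma~\ref{lem:ratio}, are instances of the optimistic rates of Srebro, Sridharan and
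Tewari \cite{srebro}. Their proof passes through local Rademacher complexities, chaining
and fat-shattering dimensions. We instead integrate a margin bound over the margin. The
margin bound is obtained by the PAC-Bayesian method of Langford and Shawe-Taylor
\cite{langford} and McAllester \cite{mcallester}, with both layers perturbed as in
\cite{neyshabur}. Related Gaussian perturbations are applied to Gram matrices in
\cite{catoni,oliveira}.

\section{Conclusion}\label{sec:end}

The sample complexity of HKRR can be derived without first locating the estimator in a
ball. The proof also separates the roles of the hypotheses. Higher smoothness and the
ambient dimension matter only for the noise. The passage from the sample to the
population needs only a H\"older continuous feature map, and the source condition is used
for a single comparison function. It would be interesting to see whether the same
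separation holds for deeper compositions of kernels.

\appendix

\section{Preliminary lemmas and proof of Theorem~\ref{thm}}\label{app}

We work under the hypotheses of Theorem~\ref{thm}. The letter $C$ denotes constants that
depend only on $d,r,\zeta,M,\Lambda$, and hence, by Remark~\ref{rem:const}, can be taken
to depend only on $r,\zeta,M,\Lambda$. Let $\alpha=1/2$ if $r=1$ and $\alpha=1$
otherwise. The condition on $\zeta$ is used through
\begin{equation}\label{eq:zeta}
1/m\le\lambda\le1,\qquad \lambda^{-d/r}\le m\lambda,\qquad \zeta<\alpha .
\end{equation}

\subsection{The augmented feature map}

Fix a version of $f_*$ with $|f_*|\le M$ everywhere, and let $\CW=\CH\oplus\R$. For
$z=(w,B)$, with $w=(g,a)\in\CW$ and any $B\in\R^{d\times D}$, define
\[
\Phi_B(x)=\bigl(k(Bx,\cdot),f_*(x)\bigr),\qquad
h_z(x)=\langle w,\Phi_B(x)\rangle=g(Bx)+af_*(x).
\]
Thus $h_z$ is linear in $w$, and it is the error of $g\circ B$ when $a=-1$. Put
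$b=(1+M^2+\Lambda)^{1/2}$. If $u=Bx$ and $v=B'x$ have norm at most $2$, then
\begin{equation}\label{eq:feature}
\|\Phi_B(x)\|\le b,\qquad \|\Phi_B(x)-\Phi_{B'}(x)\|\le C\|u-v\|^{\alpha}.
\end{equation}
For the second bound, the squared distance is $k(u,u)-k(u,v)-k(v,u)+k(v,v)$. Apply the
mean value theorem in one argument if $r=1$, and in both if $r\ge2$.

\subsection{Error decomposition}

Define
\[
V(z)=\|h_z\|_m^2+\lambda\|w\|^2,\qquad
\eta=\sup_z\frac{\langle\xi,h_z\rangle_m^2}{V(z)},\qquad
\gamma=\sup_z\frac{\|h_z\|_\rho^2}{V(z)},
\]
where the suprema run over $w\ne0$ and $B\in\CB$.

\begin{lem}\label{lem:dec}
For every $z_0=((g_0,-1),B_0)$ with $g_0\in\CH$ and $B_0\in\CB$,
\[
\CR(\hat f_\lambda)-\CR(f_*)\le\gamma\,\bigl(2V(z_0)+8\eta\bigr).
\]
\end{lem}

\begin{proof}
For $z=((g,-1),B)$ we have $g(Bx_i)-y_i=h_z(x_i)-\xi_i$. So the objective in
\eqref{eq:hkrr} equals $V(z)-2\langle\xi,h_z\rangle_m$ plus a term independent of $z$.
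With $\hat z=((\hat g,-1),\hat B)$, optimality gives
\[
V(\hat z)-V(z_0)\le2\langle\xi,h_{\hat z}-h_{z_0}\rangle_m
\le2\sqrt\eta\,\Bigl(\sqrt{V(\hat z)}+\sqrt{V(z_0)}\Bigr).
\]
Hence $\sqrt{V(\hat z)}\le\sqrt{V(z_0)}+2\sqrt\eta$. The excess risk is
$\|h_{\hat z}\|_\rho^2\le\gamma V(\hat z)$.
\end{proof}

\subsection{Estimation error I: the noise}

For $B\in\CB$, let $K_B$ be the $m\times m$ matrix with entries
$\langle\Phi_B(x_i),\Phi_B(x_j)\rangle=k(Bx_i,Bx_j)+f_*(x_i)f_*(x_j)$, and let
$A_B=K_B(K_B+m\lambda I)^{-1}$.

\begin{lem}\label{lem:trace}
For all inputs and all $B\in\CB$, we have $\tr A_B\le C\lambda^{-d/r}$.
\end{lem}

\begin{proof}
Put $u_i=Bx_i$ and partition $[-1,1]^d$ into $n^d$ equal cubes, with
$n=\lceil\lambda^{-1/r}\rceil$. Let $P$ be the orthogonal projection of $\R^m$ onto the
span of $(f_*(x_i))_i$ and of the vectors $(p(u_i))_i$, where $p$ is a polynomial of
degree less than $r$ on each cube. Its rank is $N\le1+(rn)^d\le C\lambda^{-d/r}$.

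In each occupied cube, expand $k(\cdot,u_j)$ by Taylor's formula around one of the points
$u_i$ in that cube. This shows that each column of $K_B$ lies in the range of $P$, up to
an error of at most $Cn^{-r}\le C\lambda$ in each entry. Thus $(I-P)K_B=(I-P)E$ with
$|E_{ij}|\le C\lambda$, and both $|\tr E|$ and $\|E\|$ are at most $Cm\lambda$. Since
$A_B\preceq I$ and $A_B\preceq K_B/(m\lambda)$,
\[
\tr A_B\le\tr P+\frac{\tr\bigl((I-P)K_B\bigr)}{m\lambda}
\le N+\frac{|\tr E|+N\|E\|}{m\lambda}\le C\lambda^{-d/r}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:noise}
For $t\ge1$, with probability at least $1-e^{-t}$,
\[
\eta\le C\Bigl(t\lambda+\frac{Dd\log(2m)}{m}\Bigr).
\]
\end{lem}

\begin{proof}
Condition on the inputs and fix $B\in\CB$. The operator $S:w\mapsto(h_z(x_i))_i$
satisfies $SS^*=K_B$ and $mV(z)=\langle w,(S^*S+m\lambda I)w\rangle$. By the
Cauchy--Schwarz inequality,
\[
(\xi^\top Sw)^2\le mV(z)\,\xi^\top S(S^*S+m\lambda I)^{-1}S^*\xi
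=mV(z)\,\xi^\top A_B\xi .
\]
Therefore $m\eta\le\sup_{B\in\CB}\xi^\top A_B\xi$.

The $\xi_i$ are independent and centered, and each lies in an interval of length $2M$.
Let $G$ be an independent standard Gaussian vector in $\R^m$. Hoeffding's lemma gives
\[
\EE\exp\frac{\xi^\top A_B\xi}{4M^2}
=\EE\exp\frac{\xi^\top A_B^{1/2}G}{\sqrt2\,M}
\le\EE\exp\frac{G^\top A_BG}{4}
=\det\Bigl(I-\frac{A_B}2\Bigr)^{-1/2}\le\exp\frac{\tr A_B}{2},
\]
where the last step uses $1-a/2\ge e^{-a}$ on $[0,1]$. Take an $m^{-2}$-net of $\CB$ with
at most $(3m^2)^{Dd}$ points. By Markov's inequality, a union bound and
Lemma~\ref{lem:trace}, with probability at least $1-e^{-t}$ every $B$ in the net
satisfies
\begin{equation}\label{eq:net}
\xi^\top A_B\xi\le C\bigl(\lambda^{-d/r}+Dd\log(2m)+t\bigr).
\end{equation}
For $B,B'\in\CB$, the resolvent identity and the Lipschitz continuity of $k$ give
\[
\|A_B-A_{B'}\|\le\frac{\|K_B-K_{B'}\|}{m\lambda}\le\frac{C\|B-B'\|}{\lambda}
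\le Cm\|B-B'\|.
\]
As $\|\xi\|^2\le4M^2m$, passing to the nearest net point changes $\xi^\top A_B\xi$ by at
most $C$. So \eqref{eq:net} holds on all of $\CB$. Divide by $m$ and use
\eqref{eq:zeta}.
\end{proof}

\subsection{Estimation error II: the ratio of norms}

\begin{lem}\label{lem:ratio}
For $t\ge1$, with probability at least $1-e^{-t}$, we have $\gamma\le Ct$.
\end{lem}

\begin{proof}
The ratio defining $\gamma$ is invariant under rescaling of $w$. It is thus enough to
show that, with the stated probability,
\begin{equation}\label{eq:goal}
\|h_z\|_\rho^2\le18\|h_z\|_m^2+Ct\lambda
\qquad\text{for all }\|w\|\le1/b,\ B\in\CB .
\end{equation}
We may restrict $w$ to a finite-dimensional subspace $\CW'$, provided $C$ does not depend
on it. Indeed, $\CW$ is separable because $k$ is continuous, the events decrease as the
subspace grows, and both sides of \eqref{eq:goal} are continuous in $w$. Give
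$\CW'\times\R^{d\times D}$ its Euclidean norm $|\cdot|$, with the Frobenius norm on
matrices. For $z$ as in \eqref{eq:goal} we have $|z|^2\le1+d$ and $\sup_x|h_z(x)|\le1$.
Let $G=(G_1,G_2)$ be a standard Gaussian vector in this space, independent of the data.
For $0<s\le1$ put
\[
\sigma_s=c\,s^{1/\alpha}/T,\qquad T=\sqrt{2\log(2(d+1)m)},
\]
where the constant $0<c\le1/\sqrt d$ is chosen in the next step.

\emph{Step 1: a perturbation of size $\sigma_s$ rarely moves $h_z(x)$ by more than $s$.}
Fix $x\in X$ and $z$ as in \eqref{eq:goal}, and let $B'=B+\sigma_sG_2$. The $d$
coordinates of $G_2x$ are centered Gaussians of variance at most $1$. Given $G_2$, the
variable $\langle G_1,\Phi_{B'}(x)\rangle$ is a centered Gaussian of variance at most
$\|\Phi_{B'}(x)\|^2$. So, outside an event of probability at most
$2(d+1)e^{-T^2/2}=1/m$, we have $\|G_2x\|\le\sqrt d\,T$ and
$|\langle G_1,\Phi_{B'}(x)\rangle|\le T\|\Phi_{B'}(x)\|$. In that case $\|B'x\|\le2$, and
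\eqref{eq:feature} gives
\[
|h_{z+\sigma_sG}(x)-h_z(x)|
\le\|\Phi_{B'}(x)-\Phi_B(x)\|+\sigma_s|\langle G_1,\Phi_{B'}(x)\rangle|
\le\bigl(C(c\sqrt d)^\alpha+cb\bigr)s .
\]
Choosing $c$ small enough, we obtain
\begin{equation}\label{eq:stable}
\PP_G\bigl(|h_{z+\sigma_sG}(x)-h_z(x)|>s\bigr)\le1/m .
\end{equation}

\emph{Step 2: comparison of level sets.}
For arbitrary $z\in\CW'\times\R^{d\times D}$ define
\[
F_s(z)=\frac m2\,\rho_X(|h_z|>2s)-m\,\hat\rho_X(|h_z|>2s),
\qquad\text{and let}\qquad Y_s=\EE_G\,e^{F_s(\sigma_sG)} .
\]
A Bernoulli variable $U$ with mean $p$ has $\EE e^{-U}=1-(1-e^{-1})p\le e^{-p/2}$. Hence
$\EE e^{F_s(z)}\le1$ for each fixed $z$, and $\EE Y_s\le1$ by Fubini's theorem.
Translating the Gaussian density by $z/\sigma_s$ and applying Jensen's inequality,
\[
\log Y_s=\log\EE_G\exp\Bigl(F_s(z+\sigma_sG)-\frac{\langle z,G\rangle}{\sigma_s}
-\frac{|z|^2}{2\sigma_s^2}\Bigr)
\ge\EE_GF_s(z+\sigma_sG)-\frac{|z|^2}{2\sigma_s^2}.
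\]
For $z$ as in \eqref{eq:goal}, integrating \eqref{eq:stable} against $\rho_X$ and
$\hat\rho_X$ shows that
\[
\EE_GF_s(z+\sigma_sG)\ge\frac m2\,\rho_X(|h_z|>3s)-m\,\hat\rho_X(|h_z|>s)-\frac32 .
\]
Consequently, for every sample, every such $z$ and every $0<s\le1$,
\begin{equation}\label{eq:level}
\frac12\,\rho_X(|h_z|>3s)-\hat\rho_X(|h_z|>s)\le\frac{\log Y_s+CT^2s^{-2/\alpha}}{m}.
\end{equation}

\emph{Step 3: integration over the level.}
By Markov's inequality, $\int_0^1Y_s\,2s\,\md s\le e^t$ with probability at least
$1-e^{-t}$. This event does not involve $z$. On it, integrate \eqref{eq:level} against
$2s\,\md s$ over $[\sqrt\lambda,1]$. On the left use
$a^2=\int_0^\infty\mathbf 1\{|a|>s\}\,2s\,\md s$ and $|h_z|\le1$. On the right use
$\log Y_s\le t+e^{-t}Y_s$ and $s^{-2/\alpha}\le\lambda^{1-1/\alpha}s^{-2}$. The result is
\[
\frac{\|h_z\|_\rho^2}{18}-\frac\lambda2-\|h_z\|_m^2
\le\frac{t+1}{m}+\frac{CT^2\lambda^{1-1/\alpha}\log(1/\lambda)}{m}.
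\]
The last term is at most $C\lambda\,m^{\zeta/\alpha-1}\log^2(2m)$. By \eqref{eq:zeta},
the right side is at most $Ct\lambda$, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Error bound: proof of Theorem~\ref{thm}}

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $t=\log(3/\delta)$, so that $1\le t\le2\log(2/\delta)$. The operator
$J:\CH\to L_2(\rho_X)$, $Jg=g\circ B_*$, satisfies $JJ^*=L$. Take
$g_0=J^*(L+\lambda I)^{-1}f_*$, $w_0=(g_0,-1)$ and $z_0=(w_0,B_*)$. Then
$h_{z_0}=-\lambda(L+\lambda I)^{-1}f_*$ in $L_2(\rho_X)$, and
\[
\|h_{z_0}\|_\rho^2+\lambda\|g_0\|_\CH^2
=\lambda\bigl\langle u_*,L^\theta(L+\lambda I)^{-1}u_*\bigr\rangle_\rho
\le R^2\lambda^\theta,
\]
because $\mu^\theta\lambda^{1-\theta}\le\mu+\lambda$ for $\mu\ge0$.

By \eqref{eq:feature}, $h_{z_0}^2\le\beta:=b^2\|w_0\|^2$. Since $e^a\le1+2a$ on $[0,1]$,
independence gives
$\EE\exp(m\|h_{z_0}\|_m^2/\beta)\le\exp(2m\|h_{z_0}\|_\rho^2/\beta)$. So with probability
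at least $1-e^{-t}$ we have $\|h_{z_0}\|_m^2\le2\|h_{z_0}\|_\rho^2+\beta t/m$. As
$1/m\le\lambda\le\lambda^\theta$, this implies
\[
V(z_0)\le Ct\bigl(\|h_{z_0}\|_\rho^2+\lambda\|g_0\|_\CH^2+\lambda\bigr)
\le Ct(1+R^2)\lambda^\theta .
\]
This bound and those of Lemmas~\ref{lem:noise} and~\ref{lem:ratio} hold together with
probability at least $1-3e^{-t}=1-\delta$. Lemma~\ref{lem:dec} then yields
\[
\CR(\hat f_\lambda)-\CR(f_*)\le
Ct\Bigl(t(1+R^2)\lambda^\theta+\frac{Dd\log(2m)}{m}\Bigr),
\]
which gives \eqref{eq:strong}. Finally,
$\log(2m)/m\le Cm^{-\zeta}\le Cm^{-\theta\zeta}$ because $\zeta<1$, and \eqref{eq:main}
follows.
\end{proof}

\end{document}
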